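\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\settle}{\mathrm{settle}}
\newcommand{\spn}{\mathrm{span}}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Nearly Linear Rates Follow From Growth in All but One Direction Assuming Mild Nonconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Growth bounds yield linear convergence rates, while dimension-free rates without them are typically polynomial in $1/\epsilon$. We study the cost of losing growth in a single direction. Consider an $L$-smooth function whose Hessian eigenvalues are all at least $\mu$, except for one that may be as low as $-\ell$. The exceptional direction is unknown and may change from point to point. When $\ell/\mu$ is below a small universal constant, we find an $\epsilon$-stationary point using $O(\sqrt{L/\mu}\log^2(1/\epsilon))$ function and gradient evaluations as $\epsilon\to0$, in any dimension. Two lower bounds for deterministic methods in high dimension accompany this rate. First, it is optimal for every such $\ell>0$ when $L\geq5\mu$, so linear convergence is impossible. Second, once $\ell/\mu$ and $L/\mu$ exceed a larger universal constant, a positive power of $1/\epsilon$ evaluations is required.
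\end{abstract}

\section{Introduction}
Fast convergence guarantees for first-order methods usually come from a growth lower bound. Consider the problem
\begin{equation}
\min_{x\in\RR^n}F(x)
\end{equation}
for some $F\colon\RR^n\to\RR$ with Lipschitz gradient. If $F$ is convex and grows quadratically away from its minimizers, then $O(\log(1/\epsilon))$ iterations reach accuracy $\epsilon$~\cite{Necoara}. Grimmer~\cite{Grimmer} showed that rates of this kind also govern problems with no growth. Until it finds an $\epsilon$-minimizer, a method with bounded iterates cannot distinguish $F$ from a function whose growth coefficient is proportional to $\epsilon$. He also pointed out that this argument does not need convexity. The resulting rates are polynomial in $1/\epsilon$, and they are the same whether growth is missing in every direction or in only one.

We ask what one missing direction really costs. The graph of such a function is a ravine. It has steep walls around a narrow floor, and the floor may bend, rise and fall. We allow $F$ to be nonconvex and so seek an \emph{$\epsilon$-stationary point}, that is, some $x$ with $\|\nabla F(x)\|\leq\epsilon$. In the following table, ``growth'' means curvature at least $\mu$, the remaining directions have curvature at least $-\ell<0$, and $c,C,p>0$ are universal constants. The entries are dimension-free complexities of deterministic methods as $\epsilon\to0$, for $L$-smooth $F$ with $L\geq C\mu$.
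\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{r|c|c}
Growth in & Evaluations needed & Source\\ \hline
every direction & $\Theta(\sqrt{L/\mu}\,\log(1/\epsilon))$ & \cite{NY,Nesterov}\\
all but one direction, $\ell\leq c\mu$ & $\Theta(\sqrt{L/\mu}\,\log^2(1/\epsilon))$ & Theorems~\ref{thm:upper} and~\ref{thm:log}\\
all but one direction, $\ell\geq C\mu$ & $\Omega(1/\epsilon^{p})$ & Theorem~\ref{thm:poly}\\
all but two directions & $\Omega(1/\epsilon)$ & \cite{HZ}
\end{tabular}
\end{center}
The last row follows by adding a quadratic in the remaining variables to the planar lower bound of Hollender and Zampetakis.

Our contribution is the two middle rows. Losing one direction costs exactly one logarithm if the negative curvature is mild compared with the curvature of the walls. It costs a power of $1/\epsilon$ if the negative curvature is strong. To our knowledge, the best previous guarantee for the second row is the general rate for weakly convex functions, of order $\sqrt{L\ell}/\epsilon^2$ up to logarithmic terms~\cite{CDHSupper}.

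\subsection{Growth in All but One Direction}
Let $n\geq2$ and let $x_0$ be the initial point. A Lipschitz gradient is differentiable almost everywhere. Where it is, let $\lambda_1(x)\leq\lambda_2(x)\leq\dots$ denote the eigenvalues of $\nabla^2F(x)$. For constants $L\geq\mu>0$, $\ell\geq0$ and $\Delta>0$, our assumptions are as follows.
\begin{itemize}
\item[(A1)] $\nabla F$ is $L$-Lipschitz and $F(x_0)-\inf F\leq\Delta$.
\item[(A2)] $\lambda_1(x)\geq-\ell$ for almost every $x$. Equivalently, $F+\frac\ell2\|\cdot\|^2$ is convex.
\item[(A3)] $\lambda_2(x)\geq\mu$ for almost every $x$.
\end{itemize}
A method is given these constants and $\epsilon$. Each \emph{query} at a point $x$ returns $F(x)$ and $\nabla F(x)$. The constants hidden in the following three statements are universal.

\begin{theorem}[Nearly Linear Rate]\label{thm:upper}
There are a universal constant $c>0$ and a deterministic method with the following property. For any $F$ satisfying (A1)--(A3) with $\ell\leq c\mu$ and any $\epsilon>0$, the method finds an $\epsilon$-stationary point using
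$$O\left(\sqrt{\frac L\mu}\,\log^2\left(2+\frac{L^2\Delta}{\mu\epsilon^2}\right)\right)\text{ queries.}$$
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:log}
Fix any $\ell,\mu,\Delta>0$ and $L\geq5\mu$. For all sufficiently small $\epsilon$ and then all sufficiently large $n$, any deterministic method that finds an $\epsilon$-stationary point of every $F$ satisfying (A1)--(A3) makes $\Omega(\sqrt{L/\mu}\,\log^2(1/\epsilon))$ queries in the worst case.
\end{theorem}

\begin{theorem}[Polynomial Lower Bound]\label{thm:poly}
There are universal constants $C,p>0$ with the following property. Suppose $\ell,L\geq C\mu$, $\epsilon\leq\sqrt{\mu\Delta}/C$, and $n$ is sufficiently large in terms of these parameters. Then any deterministic method that finds an $\epsilon$-stationary point of every $F$ satisfying (A1)--(A3) makes $\Omega((\sqrt{\mu\Delta}/\epsilon)^p)$ queries in the worst case.
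\end{theorem}

Our upper bound uses (A3) only through the following growth bound. It says that however $F$ is tilted, every plane contains a direction of quadratic growth. This is a maximum principle for subaffine functions~\cite{HL}, and the proof follows Jensen's argument~\cite{Jensen}.

\begin{lemma}\label{lem:growth}
Suppose $\nabla F$ is Lipschitz and (A3) holds. For every affine function $a$, point $x$, two-dimensional subspace $V$ and $t>0$,
\begin{equation}\label{eq:growth}
\max_{w\in V,\ \|w\|=t}(F-a)(x+w)\geq(F-a)(x)+\frac\mu2t^2 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose not. Then~\eqref{eq:growth} also fails with some $\mu'<\mu$ in place of $\mu$, and it does so for all nearby $x$. By Fubini's theorem we may assume that $\nabla^2F$ exists and has $\lambda_2\geq\mu$ at almost every point of the plane $x+V$.

On the disc of radius $t$ in $V$, the function $f(w)=(F-a)(x+w)-\frac{\mu'}2\|w\|^2$ is larger at the center than anywhere on the boundary. So for every small $v\in V$, the function $f-\langle v,\cdot\rangle$ has an interior maximizer. The Lipschitz map $\nabla f$ sends these maximizers onto a disc, so they do not form a null set. Hence at one of them, $\nabla^2F$ exists and has $\lambda_2\geq\mu$. Its restriction to $V$ is at most $\mu'I$, which contradicts the Courant--Fischer theorem.
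\end{proof}

\paragraph{What (A1)--(A3) Allow.}
The simplest examples are $F(s,y)=\varphi(s)+\frac\mu2\|y\|^2$, where $\varphi\colon\RR\to\RR$ is bounded below and has $-\ell\leq\varphi''\leq L$. Thus no error bound or \L ojasiewicz inequality is implied. If $\varphi$ has a long stretch of slope $2\epsilon$, then gradient descent and the proximal point method with constant stepsizes take order $1/\epsilon^2$ iterations.

If the exceptional direction is fixed and known, as it is here, one can simply nest a fast gradient method inside a line search. The difficulty in Theorem~\ref{thm:upper} is that the direction is unknown and moves. For example, a twice differentiable function $f_1+\psi\circ f_2$ satisfies (A3) whenever $f_1$ is $\mu$-strongly convex, $f_2$ is convex and $\psi$ is nondecreasing, and curvature can then be lost along $\nabla f_2(x)$. We assume no continuity of the Hessian, so the ravine may bend at every scale.

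\paragraph{Earlier Work.}
For convex problems with growth in all directions, optimal and nearly optimal rates are known even when the growth bound is not~\cite{Roulet,JTZ}. Low-dimensional structure has been exploited in convex problems through cutting planes, either on a given block of variables~\cite{GAG} or on a subspace that nearly contains the gradients~\cite{Gladin}. For general smooth nonconvex functions, order $1/\epsilon^2$ queries are necessary~\cite{CDHSlower}. Better rates are known in low dimension~\cite{Vavasis,BM,HZ}. In particular, Chewi, Bubeck and Salim~\cite{CBS} showed that the complexity on the real line is $\Theta(\log(1/\epsilon))$. Theorem~\ref{thm:upper} carries their one-dimensional rate to $\RR^n$ at the price of one logarithm.

Alternating descents to the floor of a ravine with long steps along it is an idea of Gelfand and Tsetlin~\cite{GT}. The closest guarantee that we know is due to Davis, Drusvyatskiy and Jiang~\cite{DDJ}. They use this idea to prove local, nearly linear convergence for smooth functions with fourth-order growth. Our guarantee is global and needs no growth along the floor, but it permits only a one-dimensional floor.

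\paragraph{Limits of our Theorems.}
We do not compute $c$, $C$ or $p$. Our proofs give a very small $c$ and large hidden constants, so Theorem~\ref{thm:upper} is a statement about complexity rather than a practical proposal. Whether there is a sharp threshold for $\ell/\mu$ remains open, as does the optimal exponent for large $\ell/\mu$. Our lower bounds do not address randomized methods.\\

Sections~\ref{sec:upper}, \ref{sec:log} and~\ref{sec:poly} prove the three theorems in order. Notation introduced in each section is local to it.

\section{A Nearly Linearly Convergent Ravine Method}\label{sec:upper}
We first show that on every ball, the Moreau envelope of $F$ is close to a convex function of one variable plus a round quadratic in the others. The axis of this model depends on the ball, as in Reifenberg's notion of flatness~\cite{Reifenberg}. The error of the model may be far larger than the variation of $F$ along the floor of the ravine. We therefore use the model only to arrange points along the floor, and we compare these points by their computed values.

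\subsection{One-Dimensional Models of the Moreau Envelope}
Let $\delta\in(0,1/2]$ be a small universal constant, and assume $\ell\leq\delta^2\mu$. Thus $c=\delta^2$. Set $\rho=\delta\mu$ and define
\begin{equation}\label{eq:prox}
\bar E(x)=\min_{w}\left\{\frac{F(w)}\rho+\frac12\|w-x\|^2\right\},\qquad\bar G(x)=\nabla\bar E(x).
\end{equation}
The function $g=F/\rho+\frac12\|\cdot\|^2$ is $(1-\delta)$-strongly convex. Hence its convex conjugate $h$ has a $(1-\delta)^{-1}$-Lipschitz gradient. We have $\bar E=\frac12\|\cdot\|^2-h$, so $\bar G$ is $1$-Lipschitz. The minimizer in~\eqref{eq:prox} is $\nabla h(x)=x-\bar G(x)$.

On a convex function with $M$-Lipschitz gradient, $N$ steps of Nesterov's accelerated method leave an objective gap of $O(MR^2/N^2)$, where $R$ is the initial distance to a minimizer~\cite{Nesterov}. Apply it to~\eqref{eq:prox}, starting from $x$. After $O(\sqrt{L/\mu})$ queries, it gives a point $T(x)$ with gap at most $\delta^2\|\bar G(x)\|^2/4$. Let $E(x)$ be the objective value of this point in~\eqref{eq:prox}, and let $G(x)=x-T(x)$. Strong convexity of the subproblem gives
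\begin{equation}\label{eq:inexact}
\|G(x)-\bar G(x)\|\leq\delta\|\bar G(x)\|,\qquad0\leq E(x)-\bar E(x)\leq\delta\|\bar G(x)\|^2 .
\end{equation}
We call the computation of $E(x)$ and $G(x)$ a \emph{proximal step}.

\begin{lemma}\label{lem:model}
For every $\theta>0$, the following holds if $\delta$ is small enough in terms of $\theta$ alone. Let $z\in\RR^n$ and $R>0$ satisfy $\|G(z)\|\leq R$. Then there are a unit vector $e$ and a convex $\varphi\colon\RR\to\RR$ with $1$-Lipschitz derivative such that, whenever $\|x-z\|\leq3R$,
\begin{equation}\label{eq:model}
\big\|G(x)-\varphi'(s(x))e-y(x)\big\|\leq\theta R,\qquad\Big|E(x)-\varphi(s(x))-\tfrac12\|y(x)\|^2\Big|\leq\theta R^2 .
\end{equation}
Here $s(x)=\langle e,x-z\rangle$ and $y(x)=P(x-z+\bar G(z))$, where $P$ is the orthogonal projection onto $e^\perp$.
\end{lemma}
\begin{proof}
Hidden constants in this proof do not depend on $\delta$. Let $B$ be the closed ball of radius $4R$ about $z$. We first show that $\nabla h(B)$ lies near a line.

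Take $x_1,x_2,x_3\in B$. The triangle with vertices $w_i=\nabla h(x_i)$ has diameter at most $16R$. The convex function $\tilde g=g-\langle z,\cdot\rangle$ has the subgradient $x_i-z$ at $w_i$, whose norm is at most $4R$. So on the triangle,
$$\max_i\tilde g(w_i)-64R^2\leq\tilde g\leq\max_i\tilde g(w_i).$$
Also, $g$ satisfies~\eqref{eq:growth} with $1/\delta$ in place of $\mu$. Applying this to the inscribed circle shows that its radius $t$ has $t^2\leq128\delta R^2$.

Now take $w_1=\nabla h(z)$, let $w_2$ be a point of $\nabla h(B)$ farthest from $w_1$, and let $e$ be a unit vector parallel to $w_2-w_1$. For any $w_3\in\nabla h(B)$, the triangle has perimeter at most $4\|w_2-w_1\|$. Its area is $t/2$ times its perimeter, so its height over the side $w_1w_2$ is at most $4t$. Therefore
$$k(u)=h(z+u)-h(z)-\langle\nabla h(z),u\rangle$$
satisfies $\|P\nabla k(u)\|=O(\sqrt\delta R)$ for $\|u\|\leq4R$.

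It follows that $D(u)=k(u)-(1-\delta)k(\langle e,u\rangle e)$ is $O(\sqrt\delta R^2)$ for $\|u\|\leq4R$. Since $\nabla D$ is $4$-Lipschitz, any $\|u\|\leq3R$ and $0<\tau\leq R$ satisfy $\tau\|\nabla D(u)\|\leq O(\sqrt\delta R^2)+2\tau^2$. Taking $\tau=\delta^{1/4}R$ gives $\|\nabla D(u)\|=O(\delta^{1/4}R)$. Define
$$\varphi(s)=\bar E(z)-\tfrac12\|P\bar G(z)\|^2+\langle\bar G(z),e\rangle s+\tfrac12s^2-(1-\delta)k(se).$$
Its derivative is nondecreasing and $1$-Lipschitz. Expanding $\bar E=\frac12\|\cdot\|^2-h$ about $z$ gives the identity
$$\bar E(x)=\varphi(s(x))+\tfrac12\|y(x)\|^2-D(x-z).$$
This proves~\eqref{eq:model} for $\bar E$ and $\bar G$, with $O(\delta^{1/4})$ in place of $\theta$. Finally, $\|\bar G(x)\|\leq5R$ whenever $\|x-z\|\leq3R$, so~\eqref{eq:inexact} transfers these bounds to $E$ and $G$.
\end{proof}

\subsection{Defining the Ravine Method}
The method has a tolerance $\hat\epsilon>0$. It halts and outputs $x$ as soon as any proximal step finds $\|G(x)\|\leq\hat\epsilon$. Everything below describes its behavior until then.

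Call $x$ \emph{settled} if $\|G(T(x))\|>\|G(x)\|/2$. Let $\settle(x)$ be the first settled point of the sequence $x,T(x),T(T(x)),\dots$. Since $\|G\|$ at least halves at each step before that point,
\begin{equation}\label{eq:settle}
\|\settle(x)-x\|\leq2\|G(x)\|,\qquad\|G(\settle(x))\|\leq\|G(x)\|,
\end{equation}
and settling takes $O(\log(2+\|G(x)\|/\hat\epsilon))$ proximal steps.

Fix $\gamma=10^{-4}$. A \emph{bracket} $(b,r,A)$ consists of a center $b$, a radius $r>0$ and a finite set $A$ of guards, subject to three conditions.
\begin{itemize}
\item[(B1)] The center $b$ is settled and $\|G(b)\|\leq\gamma r$.
\item[(B2)] Each $a\in A$ is settled and has $E(a)\geq E(b)$, $\|G(a)\|\leq8\gamma r$ and $r/4\leq\|a-b\|\leq r$.
\item[(B3)] If $\|x-b\|=r$ and $\|G(x)\|\leq2\gamma r$, then $\langle a-b,x-b\rangle>0$ for some $a\in A$.
\end{itemize}
In words, wherever the floor of the ravine leaves the ball of radius $r$, it first passes a guard that is no lower than the center.

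Let $\nu\in(0,1/2]$ be a small universal constant. Set $\xi=\nu\gamma$ and $\theta=(\nu\xi)^2$, and take $\delta$ from Lemma~\ref{lem:model}. One \emph{round} of the method transforms $(b,r,A)$ as follows.
\begin{enumerate}
\item \emph{Find the axis.} Set $t=2\|G(b)\|$ and $v=T(b)-T(T(b))$. Throughout, $d$ denotes $v/\|v\|$. While $t<r$, test whether
\begin{equation}\label{eq:test}
\langle G(b+\sigma td),\sigma d\rangle\geq t/4\quad\text{for both }\sigma=\pm1 .
\end{equation}
If so, reset $r=t$ and $A=\emptyset$, which ends the loop. If not, take a sign $\sigma$ that fails, set $v=T(b+\sigma td)-T(b)$, and then set $t=\min\{2t,r\}$.
\item \emph{Choose the ends.} If some $a_+\in A$ has $\langle d,a_+-b\rangle>0$ and $\|G(a_+)\|\leq8\xi r$, set $s_+=\langle d,a_+-b\rangle-\nu r/2$. Otherwise set $s_+=r$. Likewise, if some $a_-\in A$ has $\langle d,a_--b\rangle<0$ and $\|G(a_-)\|\leq8\xi r$, set $s_-=\langle d,a_--b\rangle+\nu r/2$. Otherwise set $s_-=-r$.
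\item \emph{Sample the floor.} Let $X(s)=b-G(b)+(s+\langle G(b),d\rangle)d$. Divide $[s_-,s_+]$ into $\lceil2/(\nu\xi)\rceil$ equal pieces. Let $Q$ consist of $b$ and the points $\settle(X(s))$, where $s$ ranges over the grid points with $\|G(X(s))\|\leq8\xi r$.
\item \emph{Shrink.} Let $b'$ minimize $E$ over $Q$, and set $r'=\nu r$. Let $A'$ contain each point $a$, taken from $Q$ or from those of $a_\pm$ that exist, with $\|G(a)\|\leq8\gamma r'$ and $r'/4\leq\|a-b'\|\leq r'$.
\end{enumerate}

\subsection{Analyzing the Ravine Method}
\begin{lemma}\label{lem:round}
Let $\nu$ be sufficiently small. Suppose $(b,r,A)$ satisfies (B1), and either it also satisfies (B2) and (B3) or Step 1 ends by passing~\eqref{eq:test}. Then $(b',r',A')$ is a bracket.
\end{lemma}
\begin{proof}
Hidden constants in this proof do not depend on $\nu$. Let $r$ be the radius after Step 1. Measure lengths in units of $r$ and values in units of $r^2$, so that $r=1$. Since $\|G(b)\|\leq1/2$, Lemma~\ref{lem:model} applies with $z=b$ and $R=1$. Every point considered below is within distance $3$ of $b$. We repeatedly use that $\|G(x)\|$ is within $\theta$ of $(\varphi'(s(x))^2+\|y(x)\|^2)^{1/2}$.

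\medskip\noindent\textbf{The axis is found.}
Throughout Step 1, $v$ is a difference of values of $T$ at two points within distance $t$ of $b$, and $\|v\|\geq t/8$. This holds initially because $b$ is settled and $v=G(T(b))$. After a failed test, the new vector $v$ has inner product at least $t-t/4-\|G(b)\|\geq t/4$ with the old $\sigma d$, and then $t$ at most doubles.

The loop ends with $t=1$. By~\eqref{eq:model}, $PT(x)$ is within $\theta$ of a vector that does not depend on $x$. So $\|Pv\|\leq2\theta$. After possibly reversing the sign of $e$, we get $\|d-e\|=O(\theta)$. Consequently
\begin{equation}\label{eq:line}
s(X(u))=u+O(\theta),\quad\|y(X(u))\|=O(\theta),\quad\|G(X(u))\|=|\varphi'(u)|+O(\theta)\qquad\text{for }|u|\leq1 .
\end{equation}
Each $a\in A$ has $\|y(a)-y(b)\|\leq9\gamma+2\theta$. Hence $1/5\leq|s(a)|\leq1$, and $s(a)$ has the sign of $\langle d,a-b\rangle$. In particular, $s_+\geq1/6$ and $s_-\leq-1/6$.

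\medskip\noindent\textbf{An unguarded end slopes upward.}
We claim that
\begin{equation}\label{eq:wall}
\text{if Step 2 finds no }a_+,\text{ then }\varphi'(1)\geq3\xi .
\end{equation}
There are three cases. First, if~\eqref{eq:test} was passed, then $\varphi'(1)\geq1/4-O(\theta)$.

Second, suppose it was not passed and no $a\in A$ has $s(a)>0$. Then (B3) gives $\|G(b+e)\|>2\gamma$. Since $\|y(b+e)\|=\|y(b)\|\leq\gamma+\theta$, we get $|\varphi'(1)|\geq3\gamma/2$. Since $\varphi'(1)\geq\varphi'(0)\geq-\gamma-\theta$, this means $\varphi'(1)\geq3\gamma/2\geq3\xi$.

Third, suppose some $a\in A$ has $u:=s(a)>0$ and $\eta:=\|G(a)\|\in(8\xi,8\gamma]$. The point $T(a)$ has coordinates $s=u-\varphi'(u)+O(\theta)$ and $\|y\|=O(\theta)$. Since $\varphi'$ is nondecreasing and $1$-Lipschitz, $|\varphi'(u-\varphi'(u))|\leq|\varphi'(u)|$. As $a$ is settled, it follows that $|\varphi'(u)|\geq\eta/2-O(\theta)$. If $\varphi'(u)$ were negative, convexity would give
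$$E(b)-E(a)\geq\varphi(0)-\varphi(u)-\eta^2/2-O(\theta)\geq\eta/10-\eta^2/2-O(\theta)>0,$$
contrary to (B2). So $\varphi'(1)\geq\varphi'(u)\geq4\xi-O(\theta)$. This proves~\eqref{eq:wall}.

\medskip\noindent\textbf{A guarded end barely slopes downward.}
If $a_+$ exists, then $|\varphi'(s(a_+))|$ and $\|y(a_+)\|$ are $O(\xi)$, and $s(a_+)=s_++\nu/2+O(\theta)$. Using convexity on each side of $E(b)\leq E(a_+)$ gives
$$\varphi(s_+)-s_+\varphi'(s_+)-\theta\leq E(b)\leq E(a_+)\leq\varphi(s_+)+O(\nu\xi).$$
Together with~\eqref{eq:wall}, this shows that $\varphi'(s_+)\geq-O(\nu\xi)$ in all cases. By symmetry, $\varphi'(s_-)\leq O(\nu\xi)$. Hence a minimizer $s^*$ of $\varphi$ over $J=[s_-,s_+]$ has $|\varphi'(s^*)|=O(\nu\xi)$.

\medskip\noindent\textbf{Verifying (B1).}
Some grid point $u$ is within $\nu\xi$ of $s^*$. By~\eqref{eq:line}, it has $\|G(X(u))\|=O(\nu\xi)$, so it contributes a point to $Q$. By~\eqref{eq:settle}, that point is within $O(\nu\xi)$ of $X(s^*)$. Therefore
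$$E(b')\leq\varphi(s^*)+O(\nu^2\xi^2).$$
Every point of $Q$ has its coordinate $s$ within $17\xi$ of $J$. Since $\varphi'(s^*)(s-s^*)\geq0$ for $s\in J$, we have $\varphi'(s^*)(s(b')-s^*)\geq-O(\nu\xi^2)$. A convex function with $1$-Lipschitz derivative satisfies
$$\varphi(s)\geq\varphi(s^*)+\varphi'(s^*)(s-s^*)+\tfrac12(\varphi'(s)-\varphi'(s^*))^2 .$$
Combining these three bounds with~\eqref{eq:model} gives $(\varphi'(s(b'))-\varphi'(s^*))^2+\|y(b')\|^2=O(\nu\xi^2)$. Thus $\|G(b')\|=O(\sqrt\nu\,\xi)$, which is at most $\xi=\gamma r'$ for small $\nu$. Every point of $Q$ is settled, so (B1) holds.

\medskip\noindent\textbf{Verifying (B2).}
The point $b'$ minimizes $E$ over $Q$, and $E(a_\pm)\geq E(b)\geq E(b')$. All of these points are settled. Step 4 imposes the remaining requirements.

\medskip\noindent\textbf{Verifying (B3).}
Suppose $\|x-b'\|=\nu$ and $\|G(x)\|\leq2\xi$. Any point with $\|G\|\leq8\xi$ has $\|y\|\leq\nu/1000$. So by symmetry we may assume $s(x)-s(b')\geq0.99\nu$. It suffices to find a candidate $a$ in Step 4 with
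$$\|G(a)\|\leq8\xi\qquad\text{and}\qquad0.3\nu\leq s(a)-s(b')\leq0.9\nu,$$
since such a point belongs to $A'$ and has $\langle a-b',x-b'\rangle>0$. By monotonicity, $|\varphi'|\leq2\xi+\theta$ on $[s(b'),s(x)]$.

If $s(b')+\nu/3\leq s_+$, then some grid point $u$ is within $\nu\xi$ of $s(b')+\nu/3$. By~\eqref{eq:line}, $\|G(X(u))\|\leq8\xi$. By~\eqref{eq:settle}, the point $a=\settle(X(u))$ is as required.

Otherwise $-17\xi\leq s_+-s(b')<\nu/3$, and so $s(x)>s_+$. Since $\varphi'(s(x))<3\xi$, claim~\eqref{eq:wall} shows that $a_+$ exists. It has $s(a_+)=s_++\nu/2+O(\theta)$, so $a=a_+$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
To obtain a first bracket, we run the method on $F_\alpha=F+\frac\alpha2\|\cdot-x_0\|^2$, where $\alpha=\min\{\rho,c_1\epsilon^2/\Delta\}$ for a universal constant $c_1$ chosen below. This function satisfies (A1)--(A3) with $2L$ in place of $L$. All proximal quantities now refer to $F_\alpha$. Set $\hat\epsilon=\epsilon/(12L)$ and $r_0=C_1\sqrt{\Delta/\alpha}$ for a large universal constant $C_1$.

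From~\eqref{eq:prox} and $\alpha\leq\rho$, we have
$$\rho\bar E(x)\geq\inf F+\frac\alpha4\|x-x_0\|^2,\qquad\inf F+\frac\rho2\|\bar G(x_0)\|^2\leq\rho\bar E(x_0)\leq\inf F+\Delta .$$
Let $b=\settle(x_0)$. Then $\|b-x_0\|$ and $\|G(b)\|$ are $O(\sqrt{\Delta/\rho})$. Since $\bar G$ is $1$-Lipschitz, \eqref{eq:inexact} gives $\rho E(b)\leq\inf F+O(\Delta)$. Recall that $E\geq\bar E$. So for large $C_1$, condition (B1) holds with $r=r_0$, and every $a$ with $\|a-b\|\geq r_0/4$ has $E(a)\geq E(b)$.

Run Step 1, which does not read $A$. If it passes~\eqref{eq:test}, then Lemma~\ref{lem:round} applies directly. Otherwise let $A$ consist of the points $\settle(b\pm r_0d/2)$, for those signs with $\|G(b\pm r_0d/2)\|\leq8\gamma r_0$. Then (B2) follows from~\eqref{eq:settle}. For (B3), use the model about $b$ in units of $r_0$, where $\|d-e\|=O(\theta)$ as before. If $\|x-b\|=1$ and $\|G(x)\|\leq2\gamma$, then $|s(x)|\geq0.99$, and $|\varphi'|\leq2\gamma+\theta$ between $0$ and $s(x)$. The point $b\pm d/2$ on that side therefore has $\|G\|\leq3\gamma+O(\theta)$ and supplies the required guard.

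In either case, Lemma~\ref{lem:round} shows that every round produces a bracket. Let
$$\Lambda=\log(2+r_0/\hat\epsilon)=O\left(\log\left(2+\frac{L^2\Delta}{\mu\epsilon^2}\right)\right).$$
Each round multiplies the radius by at most $\nu$, and $\hat\epsilon<\|G(b)\|\leq\gamma r$ until the method halts. So there are $O(\Lambda)$ rounds. Each round doubles $t$ at most $O(\Lambda)$ times and settles $O(1)$ points. In total, the method takes $O(\Lambda^2)$ proximal steps, each using $O(\sqrt{L/\mu})$ queries.

Let $x$ be the output. Since $\nabla F_\alpha(x-\bar G(x))=\rho\bar G(x)$, we have
$$\|\nabla F_\alpha(x)\|\leq(\rho+2L)\|\bar G(x)\|\leq6L\hat\epsilon=\epsilon/2 .$$
Each round stays within three radii of its center, so $\|x-x_0\|=O(r_0)$. Hence $\alpha\|x-x_0\|=O(\sqrt{\alpha\Delta})$, which is at most $\epsilon/2$ for small $c_1$. Thus $\|\nabla F(x)\|\leq\epsilon$.
\end{proof}

The same analysis covers nonsmooth functions whose proximal operator is available.
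\begin{corollary}
Let $F\colon\RR^n\to\RR$ satisfy the growth bound~\eqref{eq:growth} and $F(x_0)-\inf F\leq\Delta$. Suppose $F+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\leq c\mu$. Then $O(\log^2(2+\mu\Delta/\epsilon^2))$ evaluations of the proximal operator of $F$, with a fixed stepsize of order $1/\mu$, find a point with a subgradient of norm at most $\epsilon$.
\end{corollary}
\begin{proof}
Adding $\frac\alpha2\|\cdot-x_0\|^2$ preserves~\eqref{eq:growth}. One proximal evaluation of $F$ with stepsize $1/(\rho+\alpha)$, together with the value of $F$ at the result, gives $E=\bar E$ and $G=\bar G$ exactly. Lemmas~\ref{lem:model} and~\ref{lem:round} make no other use of smoothness. Run the method with $\hat\epsilon=\epsilon/(2\rho)$ and output $w=T(x)$. At this point, $F$ has the subgradient $\rho G(x)-\alpha(w-x_0)$, whose norm is at most $\epsilon$ as above.
\end{proof}

\section{Necessity of the Second Logarithm}\label{sec:log}
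Our method makes logarithmically many comparisons, and for each one it descends to the floor of the ravine anew. We now prove Theorem~\ref{thm:log} by showing that this repeated work is unavoidable. The construction combines a bisection adversary, as in~\cite{CBS}, with Nesterov's tridiagonal quadratic~\cite{Nesterov}. Each stretch of the floor is hidden behind its own copy of this quadratic, and that copy is switched off elsewhere. In this section, $O(\cdot)$ may hide a dependence on $L$ and $\mu$, but not on $\epsilon$ or on the parameters $a,m,N,\tau$ below.

\subsection{Defining the Hard Function}
Let $B$ be $L/8$ times the $N\times N$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. Then $0\prec B\preceq\frac L2I$. Write $\|y\|_B^2=\langle y,By\rangle$, and let $y^\circ=B^{-1}e_1$, where $e_1$ is the first coordinate vector. Then $\|y^\circ\|_B^2\leq8/L$.

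Fix a smooth, nondecreasing, eventually constant function $\Psi$ on $[0,\infty)$ that equals $t^2/2$ for $t\leq1+\sqrt{8/L}$ and has $-\mu/L\leq\Psi''\leq1$. Define $H(y)=\Psi(\|y-y^\circ\|_B)$. Then $H$ and $\nabla H$ are $O(1)$, and $-\frac\mu2I\preceq\nabla^2H\preceq\frac L2I$. Moreover, $\nabla H(y)$ is a multiple of $By-e_1$, so
\begin{equation}\label{eq:chain}
y_i=0\text{ for all }i>k\quad\Longrightarrow\quad(\nabla H(y))_i=0\text{ for all }i>k+1 .
\end{equation}

For $t\in[0,1]$, let $v(t)=\min_y\{\mu\|y\|^2+tH(y)\}$. This objective is $\frac32\mu$-strongly convex. Hence $v$ is smooth, with $v'=H$ and $v''=-\langle\nabla H,(2\mu I+t\nabla^2H)^{-1}\nabla H\rangle$ evaluated at the minimizer. So $v$, $v'$ and $v''$ are $O(1)$.

For $t=1$, the minimizer is $y^*=(2\mu I+B)^{-1}e_1$. Indeed, this point minimizes $\mu\|y\|^2+\frac12\|y-y^\circ\|_B^2$, so it has $\|y^*-y^\circ\|_B\leq\|y^\circ\|_B$ and lies where $H$ is quadratic. Solving the tridiagonal system gives
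\begin{equation}\label{eq:tail}
y_N^*=\frac8L\cdot\frac{\sinh\omega}{\sinh((N+1)\omega)},\qquad\text{where }\cosh\omega=1+\frac{8\mu}L\text{ and so }0<\omega\leq4\sqrt{\mu/L}.
\end{equation}

Fix four smooth functions from $\RR$ to $[0,1]$. The function $\beta$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The function $\pi$ vanishes outside $[-1,1]$, and its integer translates sum to $1$. The function $\chi$ equals $1$ near $0$ and vanishes outside $[-\frac12,\frac12]$. The function $\zeta$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

A hard function is specified by an index $j\in\{0,\dots,m-1\}$ and matrices $U_0,\dots,U_m$ of size $(n-1)\times N$ whose columns $u_{i,k}$ are jointly orthonormal. For $(s,z)\in\RR\times\RR^{n-1}$, define
\begin{align*}
F_0(s,z)&=\mu\|z\|^2+a^2\sum_{i=0}^m\Big[\beta(s-i)H(U_i^Tz/a)-v(\beta(s-i))\Big],\\
w(s,z)&=1-\sum_{i=0}^m\pi(s-i)\,\chi\Big(\frac{\langle u_{i,N},z\rangle}{ay_N^*}\Big),\\
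F(s,z)&=F_0(s,z)+\tau\varphi_j(s)w(s,z),\qquad\text{where }\varphi_j(s)=s\,(2\zeta(s-j)-1).
\end{align*}
Note that $\varphi_j(s)=-s$ for $s\leq j$ and $\varphi_j(s)=s$ for $s\geq j+1$. We take $x_0=0$ and
$$N=\left\lfloor\frac{\log(1/\epsilon)}{8\omega}\right\rfloor,\qquad m=\lfloor\epsilon^{-1/4}\rfloor,\qquad\tau=\frac{4L\epsilon}\mu .$$
The scale $a\in(0,1]$ is small but independent of $\epsilon$.

\subsection{Proof of Theorem~\ref{thm:log}}
\paragraph{Verifying (A1)--(A3).}
At most five terms of each sum are active at any $s$. The $z$-block of $\nabla^2F_0$ has eigenvalues in $[\frac32\mu,\,2\mu+\frac L2]$, and its other blocks are $O(a)$. By~\eqref{eq:tail}, $1/y_N^*=O(\epsilon^{-1/8})$. So the Hessian of $\tau\varphi_jw$ is $O(\tau m\epsilon^{-1/4}/a^2)=O(\epsilon^{1/2}/a^2)$ for $s\in[-1,m+1]$, and it vanishes for other $s$.

Choose $a$ small and then $\epsilon$ small, so that these perturbations of the $z$-block have total norm at most $\min\{\ell,\mu/2\}$. Then (A2) and (A3) hold, and $F(s,\cdot)$ is $\mu$-strongly convex. Since $L\geq5\mu$, the gradient of $F$ is $L$-Lipschitz. By the definition of $v$, we have $\min_zF_0(s,z)=0$ for every $s$. Since $0\leq w\leq1$, it follows that $F\geq-\tau m$. Also $F(0)=O(a^2)$. So (A1) holds for small $a$ and $\epsilon$.

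\paragraph{Locating the stationary points.}
Let $z(s)$ minimize $F_0(s,\cdot)$. If $|s-i|\leq1$, then $U_i^Tz(s)=ay^*$. Hence $w=1$ near $(s,z(s))$. This point is a global minimizer of $F_0$, so $\nabla F(s,z(s))=(\tau\varphi_j'(s),0)$. For $s\notin[j,j+1]$ and any $z$, we conclude that
\begin{equation}\label{eq:nonstationary}
\|\nabla F(s,z)\|\geq\max\big\{\mu\|z-z(s)\|,\ \tau-L\|z-z(s)\|\big\}\geq\frac{\tau\mu}{L+\mu}>\epsilon .
\end{equation}

\paragraph{Answering the queries.}
Suppose a method makes at most $K=\frac N5\log_2(m/7)$ queries, and let $n>(m+1)N+K+1$. We choose the columns $u_{i,k}$ as the method runs, following the resisting oracle technique~\cite{NY,CDHSlower}. We also keep an interval of candidate values for $j$, which initially contains all $m$ of them.

At a query $(s,z)$, consider each block $i$ with $|s-i|\leq2$ that has an unchosen column. Choose its next column orthogonal to all chosen columns and to the $z$-parts of all queries so far, including this one. If this completes block $i$, discard the candidates $i-2,\dots,i+1$. Then keep only the larger of the two groups of candidates on either side of them. Columns that remain at the end are chosen orthogonal to all queries.

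We check that the answer to each query does not depend on later choices. Unchosen columns are orthogonal to $z$. So the value and gradient of $F_0$ are determined, by~\eqref{eq:chain}. Those of $w$ are determined because $\chi=1$ near $0$. If $s\notin(0,m)$, or if $|s-i|\leq1$ for a complete block $i$, then all candidates agree on $\varphi_j(s)$ and $\varphi_j'(s)$. In every other case, $w$ and $\nabla w$ vanish at $(s,z)$, so $j$ is irrelevant.

Each query chooses at most five columns, so at most $\log_2(m/7)$ blocks are completed. If $M$ is the number of candidates, then a completion at most halves $M+4$. So at least three candidates survive. For one of them, $[j,j+1]$ does not contain the first coordinate of the method's output. By~\eqref{eq:nonstationary}, that output is not $\epsilon$-stationary. By~\eqref{eq:tail}, $K$ is at least a universal multiple of $\sqrt{L/\mu}\,\log^2(1/\epsilon)$ for small $\epsilon$. \qed

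\section{Necessity of Mild Nonconvexity}\label{sec:poly}
With strong negative curvature, a ravine can turn at a right angle into a direction that the method has not yet seen. We prove Theorem~\ref{thm:poly} by repeatedly replacing one such turn with two smaller ones. For a unit vector $e$, define
$$q(x;e)=\tfrac12\|x\|^2-\tfrac34\langle e,x\rangle_+^2,\qquad\psi(s)=\tfrac12s^2-\tfrac34s_+^2,$$
where $s_+=\max\{s,0\}$. The function $q$ has a ravine that starts at the origin and descends along $e$ with profile $\psi$. Queries orthogonal to $e$ do not reveal it. Note that $\psi'\leq0$ and $\|\nabla q(x;e)\|\geq\|x\|/2$.

\subsection{Replacing One Turn by Two}
\begin{lemma}\label{lem:gadget}
There are universal constants $\kappa,K>0$ and $t_0\in(0,1/2)$ with the following property. For orthonormal $e',e\in\RR^n$, there is a function $\Gamma(x)$, given by a fixed formula in $\langle e',x\rangle$, $\langle e,x\rangle$ and $\|x\|$, such that:
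\begin{itemize}
\item[(i)] $\nabla\Gamma$ is $K$-Lipschitz, and $\nabla^2\Gamma$ has $\lambda_2\geq\kappa$ almost everywhere.
\item[(ii)] $\Gamma(x)=q(x;e)$ for $\|x\|\geq1$.
\item[(iii)] The only critical points of $\Gamma$ are $0$ and $t_0e'$. Near the first, $\Gamma(x)=q(x;e')$. Near the second, $\Gamma(x)-q(x-t_0e';e)$ is constant.
\item[(iv)] $\nabla\Gamma(x)$ lies in $\spn\{x,e',e\}$. It lies in $\spn\{x,e'\}$ if $x\perp e$, and in $\spn\{x\}$ if $x\perp e',e$.
\end{itemize}
\end{lemma}
\begin{proof}
We first build a function of the two variables $u=\langle e',x\rangle$ and $s=\langle e,x\rangle$. Fix $S>1$ and a smooth $\zeta\colon\RR\to[0,1]$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[S,\infty)$, and has $|\zeta''|\leq1/8$. Fix a function $k$ that equals $\frac34t_+^2$ for $t\leq S$, is smooth for $t>0$, and vanishes for $t\geq2S$. Fix a smooth $\beta$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$.

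Let $b\in(0,1/4)$ be small, and set $m(u)=-\frac b2+\frac b4(u-b)$. Define $A$ and $R$ by $A(0)=R(b)=0$ and
$$A'(u)=\begin{cases}\psi'(u)&u\leq b\\ \max\{m(u),u-1\}&u\geq b,\end{cases}\qquad R'(u)=\begin{cases}\min\{u,m(u)\}-\psi'(u)&u\leq b\\0&u\geq b.\end{cases}$$
Both derivatives are continuous. Since $R'$ vanishes outside $[-b,b]$ and $|R'|\leq b$, we have $|R|\leq2b^2$. Almost everywhere, $(A+R)''\geq b/4$. The same bound holds for $A''$ except on $(0,b)$, where $A''=-1/2$. Now define
$$W(u,s)=A(u)+\zeta(s/b)R(u)+\psi(s)+b^2\beta(u)k(s/b).$$
Its gradient is Lipschitz, and $W_s(u,0)=0$ for all $u$. Its last two terms sum to $s^2/2$ when $u\leq1/4$ and $s\leq Sb$. So $W=\psi(u)+s^2/2$ near $(0,0)$. Near $(1,0)$, it equals $(u-1)^2/2+\psi(s)$ plus a constant.

These are the only critical points of $W$. For $u\geq1/2$, this is clear from $W=A(u)+\psi(s)$. For $b\leq u\leq1/2$, we have $W_u\leq-b/4+O(b^2)<0$. For $u\leq b$, we have
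$$W_u=(1-\zeta(s/b))\psi'(u)+\zeta(s/b)\min\{u,m(u)\},$$
which is negative unless $u=0$ and $\zeta(s/b)=0$. In that case $s<Sb$ and $\zeta'(s/b)=0$, so $W_s=s$.

Next we check the curvature. If $0<u<b$ and $s<Sb$, then $W_{uu}\geq-1/2$ and $W_{ss}=1+\zeta''(s/b)R(u)/b^2\geq3/4$. Elsewhere, $W_{uu}\geq b/4-O(b^2)$. We may therefore fix $b$ so that, almost everywhere,
\begin{equation}\label{eq:either}
W_{uu}\geq b/8\qquad\text{or}\qquad W_{uu}+W_{ss}\geq1/4 .
\end{equation}
The function $W^0=u^2/2+\psi(s)$ satisfies both inequalities. So every convex combination of $\nabla^2W$ and $\nabla^2W^0$ satisfies~\eqref{eq:either}, and hence has an eigenvalue of at least $b/8$.

The difference $D=W-W^0$ has a bounded gradient and $D(0,0)=0$. Let $\chi\colon\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a large constant $Y$, set
$$\widetilde\Gamma(x)=q(x;e)+\chi(\|x\|/Y)\,D(u,s).$$
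Up to an error of $O(1/Y)$, its Hessian is block diagonal. One block is a convex combination as above, and the other is the identity on $\{e',e\}^\perp$. So $\lambda_2\geq b/16$ for large $Y$.

For $\|x\|\geq Y$, we have $\|\nabla\widetilde\Gamma(x)\|\geq\|x\|/2-O(1)>0$. For $\|x\|\leq Y$, we have $\widetilde\Gamma(x)=W(u,s)+\frac12(\|x\|^2-u^2-s^2)$. Hence the only critical points are $0$ and $e'$, and $\widetilde\Gamma$ has the required form near each. Property (iv) follows from $D_s(u,0)=0$ and $D_u(0,0)=0$. Finally, take $\Gamma(x)=\widetilde\Gamma(2Yx)/(2Y)^2$ and $t_0=1/(2Y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
Fix $r\in(0,t_0/3)$ so that the two formulas in (iii) hold on the closed balls $B_1$ and $B_2$ of radius $r$ about $0$ and $t_0e'$. For orthonormal $e_1,\dots,e_N$ with $N=2^k$, we define a function $H_k(x;e_1,\dots,e_N)$ that equals $q(x;e_N)$ outside the unit ball. Start with
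$$H_0(x;e_1)=q(x;e_1)-\tau\langle e_1,x\rangle\chi(2\|x\|),$$
where $\chi$ is the cutoff above and $\tau>0$ is a small universal constant. Given $H_k$, write $M=2^k$ and take $\Gamma$ with $e'=e_M$ and $e=e_{2M}$. Then set
$$H_{k+1}(x;e_1,\dots,e_{2M})=\begin{cases}r^2H_k(x/r;\,e_1,\dots,e_M)&x\in B_1\\ r^2H_k((x-t_0e_M)/r;\,e_{M+1},\dots,e_{2M})+\Gamma(t_0e_M)&x\in B_2\\ \Gamma(x)&\text{otherwise.}\end{cases}$$
Since $q$ is positively homogeneous of degree two, values and gradients agree on the boundaries of the balls. Before rescaling, our hard function is
$$F(x)=H_k(x;e_1,\dots,e_N)+(\langle e_N,x\rangle-1)_+^2,\qquad x_0=0 .$$

\paragraph{Verifying (A1)--(A3).}
Almost every Hessian of $H_k$ is a Hessian of some $\Gamma$ or some $H_0$. The latter has $\lambda_2\geq1-O(\tau)$. The term added to $H_k$ is convex. So after adjusting $\kappa$ and $K$, the gradient of $F$ is $K$-Lipschitz and $\lambda_2\geq\kappa$ almost everywhere, for every $k$.

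The function $H_k-q(\cdot;e_N)$ vanishes outside the unit ball and has a uniformly Lipschitz gradient. It is therefore bounded uniformly in $k$. The function $q(x;e_N)+(\langle e_N,x\rangle-1)_+^2$ is bounded below. So we may also assume $F(0)-\inf F\leq K$.

\paragraph{Locating the stationary points.}
For $\|x\|\leq1/2$, the derivative of $H_0$ along $e_1$ is at most $-\tau$. For $\|x\|\geq1/2$, we have $\|\nabla H_0(x)\|\geq1/4-O(\tau)$. Outside $B_1\cup B_2$, properties (ii) and (iii) and compactness bound $\|\nabla\Gamma\|$ below by a positive universal constant. By induction, there is a universal $c_0>0$ with $\|\nabla H_k\|\geq c_0r^k$ everywhere. In particular,
\begin{equation}\label{eq:steep}
\|\nabla F(x)\|\geq c_0r^k\qquad\text{whenever }x\perp e_N .
\end{equation}

\paragraph{Answering the queries.}
We claim that for $0\leq j\leq N$,
\begin{equation}\label{eq:reveal}
x\perp e_i\text{ for all }i>j\quad\Longrightarrow\quad\nabla H_k(x)\in\spn\big(\{x\}\cup\{e_i:i\leq j+1\}\big).
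\end{equation}
This is clear for $H_0$. For $H_{k+1}$, it follows from the induction hypothesis when $x\in B_1$, and from (iv) when $x\notin B_1\cup B_2$. If $x\in B_2$, then $\langle e_M,x\rangle\neq0$, so $j\geq M$. The induction hypothesis then applies to $x-t_0e_M$ and gives the claim.

Suppose a method makes queries $x_1,\dots,x_{N-1}$ and outputs $x_N$, and let $n\geq2N$. When $x_t$ is announced, choose a unit vector $e_t$ orthogonal to $x_1,\dots,x_t$ and $e_1,\dots,e_{t-1}$. Near $x_t$, the functions $F$ and $H_k$ coincide. Any two admissible choices of the later vectors differ by an orthogonal map that fixes $x_t,e_1,\dots,e_t$. The construction commutes with orthogonal maps, and by~\eqref{eq:reveal} this map fixes the gradient at $x_t$. So the answer at $x_t$ does not depend on the later vectors. At the end, $x_N\perp e_N$, and~\eqref{eq:steep} applies to the output.

\paragraph{Rescaling.}
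Replace $F$ by $\frac\mu\kappa\sigma^2F(x/\sigma)$, where $\sigma^2=\kappa\Delta/(K\mu)$. This function satisfies (A1)--(A3) whenever $\ell,L\geq K\mu/\kappa$. The bound in~\eqref{eq:steep} becomes $c_2\sqrt{\mu\Delta}\,r^k$ for a universal $c_2>0$. Take $C>\max\{5,K/\kappa,1/c_2\}$, and let $k\geq0$ be the largest integer for which this bound exceeds $\epsilon$. Then at least
$$2^k\geq\frac12\left(\frac{c_2\sqrt{\mu\Delta}}\epsilon\right)^p$$
queries are needed, where $p=\log2/\log(1/r)$. \qed

\end{document}
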